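# Learning Convex Dynamic Programs from Shadow Prices: Realizability Suffices, with Applications to Censored Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the online control of a convex dynamic program whose costs follow an unknown exogenous process, with arbitrary dependence over time. The manager can solve each one-period problem at the current state and observes its shadow prices, which lie in known bounded sets. She also has a list of $M$ convex candidate value functions, which may depend on observed features. If one candidate is correct, our algorithm has $O(\sqrt{N\log M})$ regret against the optimal policy over $N$ periods, and this rate is optimal. The constant depends only on the diameters of the state and price sets. No exploration, coverage or completeness condition is needed, although a correct candidate is known to be insufficient for efficient learning in general Markov decision processes. If no candidate is correct, the approximation error enters the bound with coefficient one.

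In our applications, sales data determine the shadow prices. For multiproduct inventory control with shared storage and costly disposal, the bound is independent of the number of products. For network capacity allocation and lifetime buy, a correct candidate gives $O(\sqrt{T\log M})$ regret over $T$ seasons, whatever the number $n$ of periods per season. In these two problems, with one resource and independent demands whose distributions repeat each season, no list is needed and the regret is $O(\sqrt{nT\log(nT)})$.

## 1 Introduction

Inventory and capacity decisions are often modeled as convex dynamic programs. When demand is censored, the manager cannot tell what would have happened with more stock. Sales do, however, reveal the marginal value of the stock that she held. It is natural to ask how much can be learned from this local information.

Huh and Rusmevichientong (2014) gave an answer for sequentially convex problems, in which each of the $n$ periods of a season has one scalar threshold. They update the thresholds by gradient descent. The gradients are biased because later decisions are not yet optimal, and their bound on this bias compounds from period to period. The resulting regret over $T$ seasons is $O(\sqrt T)$, with a constant exponential in $n$. They close by asking for a broader class of problems and for better control of the bias.

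Sharper bounds have since been found for particular models with independent demands (Agarwal et al., 2024; Han et al., 2026). With several products, or with features that predict demand, a fixed vector of thresholds no longer describes the optimal policy. If demand is fully observed, one can still compare policies by replaying them on the data (Sinclair et al., 2023; Xie et al., 2024). Censoring prevents this.

The usual alternative is to search a family of value functions. Such a family is called *realizable* if it contains the optimal value function. For general Markov decision processes, learning with a realizable family can take exponentially many samples (Krishnamurthy et al., 2016; Weisz et al., 2021). Positive results therefore add conditions such as low Bellman rank (Jiang et al., 2017), or closure under the Bellman operator together with low eluder dimension or good coverage (Jin et al., 2021; Xie et al., 2023).

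We prove that realizability suffices for convex dynamic programs with bounded, observable shadow prices. The regret has the same order as in prediction with $M$ experts. The state may have any dimension, and the uncertainty need not be independent, stationary or mixing.

Two ideas drive the result. First, we measure the bias of a price by how far it is from being a subgradient, in units of cost. This bias passes through a Bellman step with factor one, so it cancels along the trajectory. Second, we average the convex conjugates of the candidates, rather than the candidates themselves. What remains of the regret is then linear in the averaging weights.

Learning value functions from observed slopes goes back at least to Godfrey and Powell (2001), and Nascimento and Powell (2013) prove asymptotic convergence for a scalar storage state. Approximate subgradients are propagated across stages by Guigues (2020) and Lan and Zhou (2021), who have access to a model or a simulator. Our setting has a single trajectory, and every decision is charged.

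Section 2 presents an aggregation procedure, and Section 3 proves the general results. Sections 4, 5 and 6 treat inventory control, capacity allocation and lifetime buy. Section 7 concludes.

## 2 Preliminaries: Aggregating Convex Functions through Prices

The procedure in this section uses the multiplicative update of Cesa-Bianchi et al. (2007), applied to excess losses as in Gaillard et al. (2014). Choosing a forecast so that the total weight cannot grow is the principle of defensive forecasting (Vovk et al., 2005). In one dimension, our guarantee is closely related to proper calibration (Okoroafor et al., 2025).

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, and a compact convex set $\mathcal K\subset\mathbb R^d$ of diameter at most $\bar K$. For a bounded function $f$ on $\mathcal K$, let
$$\operatorname{osc}(f)=\sup f-\inf f,\qquad f^*(\lambda)=\sup_{w\in\mathcal K}\{\langle\lambda,w\rangle-f(w)\}.$$
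Let $f^1,\dots,f^M$ be continuous convex functions on $\mathcal K$, with $M\ge2$. Their *blend* with a probability vector $q$ is the weighted infimal convolution
$$f[q](y)=\min\Big\{\sum_k q_kf^k(w^k)\;:\;w^k\in\mathcal K,\ \sum_kq_kw^k=y\Big\}.$$
Two facts follow directly from the definition. The conjugate of $f[q]$ is $\sum_kq_k(f^k)^*$. Also, if each $w^k$ minimizes $f^k-\langle\lambda,\cdot\rangle$, then $\sum_kq_kw^k$ minimizes $f[q]-\langle\lambda,\cdot\rangle$.

The procedure keeps weights $W^1,\dots,W^M$, initially equal to one. Each round brings candidates $f^1,\dots,f^M$, a step size $\eta$, and a nonempty compact convex set $\Lambda$ of diameter at most $B$ in the dual norm. All of these may change between rounds. A round has three steps.

1. Set $q_k=W^k/\sum_jW^j$. Announce the blend with its slopes restricted to $\Lambda$:
$$\ell(y)=\max_{\lambda\in\Lambda}\Big\{\langle\lambda,y\rangle-\sum_kq_k(f^k)^*(\lambda)\Big\},\qquad y\in\mathbb R^d.\tag{1}$$
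2. Receive $x\in\mathcal K$ and $\lambda\in\partial\ell(x)$. Select minimizers $w^k$ of $f^k-\langle\lambda,\cdot\rangle$ such that
$$\Big\langle G-\lambda,\;x-\sum_kq_kw^k\Big\rangle\le0\quad\text{for all }G\in\Lambda.\tag{2}$$
3. Receive $G\in\Lambda$. Set $r^k=\langle G-\lambda,x-w^k\rangle$ and multiply $W^k$ by $1+\eta r^k$.

The procedure can be read as a market, in the spirit of Beygelzimer et al. (2012). Candidate $k$ wants to hold $w^k$ at the price $\lambda$, and (2) is the clearing condition. Weights change with gains and losses when the price moves to $G$.

**Theorem 2.1 (Aggregation).** *The selection in Step 2 is always possible. If $0<\eta_t\le1/(2B\bar K)$ in every round $t$, then for every finite sequence of inputs and every $k$,*
$$\sum_t\eta_tr_t^k\le\ln M+\sum_t(\eta_tr_t^k)^2.$$

The proof is in Appendix A.

## 3 A General Theory for Convex Dynamic Programs

There are $N$ periods, with $N$ known, and the initial state $x_1\in\mathcal K$ is given. In period $s$, the manager moves from $x_s$ to $x_{s+1}$ and pays $C_s(x_s,x_{s+1})$. The random function $C_s:\mathcal K\times\mathcal K\to\mathbb R\cup\{+\infty\}$ is jointly convex and lower semicontinuous. Infinite values encode constraints. Every state has a feasible move, and the finite values of $|C_s|$ are bounded by an integrable random variable.

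Let $\mathcal F_s$ denote all exogenous information through period $s$, including $C_s$ and any censored demand, with $\mathcal F_0$ trivial. We work on a standard Borel space and take all selections to be measurable. The optimal value functions are $g_{N+1}=0$ and
$$g_s(x)=\mathbb E\Big[\min_{y\in\mathcal K}\{C_s(x,y)+g_{s+1}(y)\}\;\Big|\;\mathcal F_{s-1}\Big].\tag{3}$$
The regret is
$$R=\mathbb E\sum_{s=1}^NC_s(x_s,x_{s+1})-g_1(x_1).$$
The benchmark thus knows the law of the process and sees all of $\mathcal F_s$. The manager has only the following information about the costs.

**Definition 3.1 (Price Feedback).** There are known nonempty compact convex sets $\Lambda_1,\dots,\Lambda_{N+1}$, each of dual diameter at most $B$, with $\Lambda_{N+1}=\{0\}$. In period $s$, the manager submits a convex function $\ell:\mathbb R^d\to\mathbb R$ whose subgradients lie in $\Lambda_{s+1}$. She obtains a feasible move $x_{s+1}$ and vectors $\lambda_{s+1}\in\partial\ell(x_{s+1})$ and $G_s\in\Lambda_s$, all $\mathcal F_s$-measurable, such that for all $x,y\in\mathcal K$,
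$$C_s(x,y)\ge C_s(x_s,x_{s+1})+\langle G_s,x-x_s\rangle-\langle\lambda_{s+1},y-x_{s+1}\rangle.\tag{4}$$

These are the optimality conditions for minimizing $C_s(x_s,\cdot)+\ell$. The vectors $G_s$ and $\lambda_{s+1}$ are the shadow prices of the incoming and outgoing states. The cost itself need not be observed.

Before submitting $\ell$ in period $s$, the manager receives continuous convex candidates $f^1_{s+1},\dots,f^M_{s+1}$ for $g_{s+1}$. They are $\mathcal F_s$-measurable and may depend on anything she has observed. The list is *realizable* if there is a fixed index $k$ such that, almost surely, $\operatorname{osc}(g_s-f_s^k)=0$ for $2\le s\le N$.

> **Adaptive Value Function Blending**
>
> **Input:** Step sizes $\eta_s$, and a partition of $\{2,\dots,N+1\}$ into $m$ groups, with consecutive indices in different groups. The default is $m=2$, by parity.
>
> **Initialization:** Create one copy of the procedure of Section 2 for each group.
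>
> **Description:** For $s=1,\dots,N$:
>
> - The copy responsible for index $s+1$ announces $\ell$, using the candidates $f^k_{s+1}$ and the set $\Lambda_{s+1}$.
> - Submit $\ell$, and obtain $x_{s+1}$, $\lambda_{s+1}$ and $G_s$. The same copy receives $(x_{s+1},\lambda_{s+1})$ and selects the points $w^k_{s+1}$.
> - If $s\ge2$, the copy responsible for index $s$ updates its weights, using $\eta_s$ and $r_s^k=\langle G_s-\lambda_s,x_s-w_s^k\rangle$.
>
> **Output:** The states $x_2,\dots,x_{N+1}$.

The partition ensures that each copy finishes a round before starting its next one. Define the approximation error
$$\mathcal E=\inf_u\sum_{s=2}^N\mathbb E\operatorname{osc}\big(g_s-f_s[u_s]\big),$$
where the $u_s$ are deterministic probability vectors that are constant within each group. A realizable list has $\mathcal E=0$.

**Theorem 3.1 (Realizability Suffices).** *Under price feedback, the algorithm with $\eta_s=(B\bar K)^{-1}\min\{1/2,\sqrt{m\ln M/N}\}$ satisfies*
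$$R\le\mathcal E+2B\bar K\sqrt{mN\ln M}.$$
*In particular, a realizable list and $m=2$ give $R\le3B\bar K\sqrt{N\ln M}$.*

With curvature, the regret does not grow with the number of seasons.

**Theorem 3.2 (Bounded Regret).** *Assume price feedback and a realizable list. Suppose that the periods form seasons of length $n$. In the first period of each season, suppose that $C_s(x,y)$ does not depend on $x$ and that $\Lambda_s=\{0\}$. In all other periods, suppose that $g_s$ is $\alpha$-strongly convex with respect to $\|\cdot\|$, for a known $\alpha>0$. Then, with $m=2$ and the step sizes given in the proof,*
$$R\le\max\{16nB^2/\alpha,\;8B\bar K\}\ln M.$$

**Dependence on Problem Parameters.** The dimension enters Theorem 3.1 only through $B\bar K$. The term $\mathcal E$ is the usual bound on the loss from acting greedily with an approximate value function (compare Singh and Yee, 1994). Learning which function to use does not amplify it. The proof of Theorem 3.1 uses only the inequality "$\ge$" in (3), so the algorithm also competes with any cost bound that a candidate certifies through this inequality.

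Parametric families are covered by discretization. Suppose that a realizable family $f^\theta_s$ is indexed by a subset of the Euclidean unit ball of $\mathbb R^p$, with $\operatorname{osc}(f^\theta_s-f^{\theta'}_s)\le\beta\|\theta-\theta'\|_2$. Linear combinations of bounded basis functions are an example, provided that the combinations are continuous and convex. The index set has a $\rho$-net of size at most $(1+2/\rho)^p$. Taking $\rho=B\bar K/(\beta N)$ gives
$$R\le B\bar K\Big(1+3\sqrt{Np\ln\big(1+2\beta N/(B\bar K)\big)}\Big).$$
This is a statistical guarantee only, because the convex program solved in each period grows linearly with the size of the list.

The next result, proved in Appendix B, shows that the rate is optimal and that the prices are needed.

**Proposition 3.1 (Lower Bounds).** *Each statement concerns a family of problems with $B\bar K=2$ and a common realizable list of size $M$.*

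*(a) If $M=2^p$ with $1\le p<N$, there is a family with $d=1$ on which every algorithm has worst-case regret at least $\sqrt{pN}/23$, even if each $C_s$ is fully observed.*

*(b) If $2\le N\le M/4$, there is a family with $d=M$ on which every algorithm that observes realized costs instead of shadow prices has worst-case regret at least $(N-1)/2$.*

We turn to the proofs of the two theorems. Fix any $\lambda_1\in\Lambda_1$, and define
$$\Gamma_s(y)=g_s(y)-\langle\lambda_s,y\rangle-\inf_{w\in\mathcal K}\{g_s(w)-\langle\lambda_s,w\rangle\}.$$
The number $\Gamma_s(x_s)\ge0$ is our measure of bias. It vanishes exactly when $\lambda_s$ is a subgradient of $g_s$ at $x_s$. Note that $\Gamma_{N+1}=0$. Also define
$$A_s=C_s(x_s,x_{s+1})+g_{s+1}(x_{s+1})-g_s(x_s).$$
Then $R=\sum_s\mathbb EA_s$, and $\mathbb EA_s\ge0$ by (3).

**Lemma 3.1 (Propagation of Bias).** *For every $\mathcal F_{s-1}$-measurable $w\in\mathcal K$,*
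$$\mathbb E\big[A_s+\Gamma_s(x_s)\big]\le\mathbb E\big[\Gamma_{s+1}(x_{s+1})+\Gamma_s(w)+\langle G_s-\lambda_s,x_s-w\rangle\big].$$

**Proof.** By the definition of $\Gamma_{s+1}$, every $y\in\mathcal K$ satisfies
$$g_{s+1}(y)-\langle\lambda_{s+1},y-x_{s+1}\rangle\ge g_{s+1}(x_{s+1})-\Gamma_{s+1}(x_{s+1}).$$
Combining this with (4) at $x=w$ gives
$$C_s(w,y)+g_{s+1}(y)\ge A_s+g_s(x_s)-\Gamma_{s+1}(x_{s+1})+\langle G_s,w-x_s\rangle.$$
Minimize over $y$ and take expectations. Since $w$ is $\mathcal F_{s-1}$-measurable, the left side becomes $\mathbb Eg_s(w)$. The lemma follows on substituting
$$g_s(w)=g_s(x_s)+\Gamma_s(w)-\Gamma_s(x_s)+\langle\lambda_s,w-x_s\rangle.\qquad\square$$

The point $w$ need not be reachable, and the manager never learns what would have happened there. This is why no exploration is required.

**Proof of Theorem 3.1.** Fix $u$ as in the definition of $\mathcal E$. Apply Lemma 3.1 with $w=x_1$ in period 1, and with $w_s=\sum_ku_{s,k}w_s^k$ in each period $s\ge2$. The latter point is determined in period $s-1$. It minimizes $f_s[u_s]-\langle\lambda_s,\cdot\rangle$, so
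$$\Gamma_s(w_s)\le\operatorname{osc}(g_s-f_s[u_s]).$$
When we sum over $s$, all the terms $\Gamma_s(x_s)$ cancel, leaving
$$R\le\sum_{s=2}^N\mathbb E\operatorname{osc}(g_s-f_s[u_s])+\mathbb E\sum_{s=2}^N\sum_ku_{s,k}r_s^k.\tag{5}$$
For a constant step size $\eta$, apply Theorem 2.1 to each copy and average over $k$. On every sample path,
$$\sum_{s,k}u_{s,k}r_s^k\le\frac{m\ln M}{\eta}+\eta\sum_{s,k}u_{s,k}(r_s^k)^2.\tag{6}$$
We have $|r_s^k|\le B\bar K$. If $m\ln M\le N/4$, our step size makes the right side of (6) at most $2B\bar K\sqrt{mN\ln M}$. Otherwise, the left side is at most $NB\bar K$, which is below the same bound. Taking the infimum over $u$ completes the proof. $\square$

**Proof of Theorem 3.2.** If $s$ is the $j$th period of its season, let $c_s=1+j/n$. Set
$$\eta_s=\eta c_s,\qquad\eta=\min\{\alpha/(8nB^2),\;1/(4B\bar K)\}.$$
Let $k$ be the correct candidate, so that $\Gamma_s(w_s^k)=0$, and put $w_1^k=x_1$. In the first period of a season, $g_s$ is constant and $G_s=\lambda_s=0$. Hence $\Gamma_s=0$ and $r_s^k=0$ there. In all other periods, strong convexity gives
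$$(r_s^k)^2\le B^2\|x_s-w_s^k\|^2\le(2B^2/\alpha)\,\Gamma_s(x_s).$$
Multiply Lemma 3.1, with $w=w_s^k$, by $c_s$ and sum. We have $1\le c_s\le2$, and $c_s-c_{s-1}=1/n$ within a season. By Theorem 2.1,
$$R+\frac1n\sum_s\mathbb E\Gamma_s(x_s)\le\mathbb E\sum_sc_sr_s^k\le\frac{2\ln M}{\eta}+\frac{8\eta B^2}{\alpha}\sum_s\mathbb E\Gamma_s(x_s).$$
Since $8\eta B^2/\alpha\le1/n$, it follows that $R\le2\ln M/\eta$. $\square$

## 4 Application I: Multiproduct Inventory Control with Features

Gradient methods for several products with censored demand compare their costs with those of target stock levels (Shi et al., 2016; Pineci and Xu, 2026). For a single product with independent seasonal demands, Han et al. (2026) obtain near-optimal regret against the optimal dynamic policy. We do not improve their bound in that model. Instead, we allow dependence across products and over time, shared storage, and a joint ordering cost.

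### 4.1 Model and Main Result

There are $d$ products, and $\mathcal K=\{y\ge0:\sum_jy_j\le K\}$. In period $s$, a nonnegative integrable demand vector $D_s$ meets the stock $x_s$. The manager observes sales and a feature $\omega_s$, and then adjusts the stock to $x_{s+1}$. The unit holding and lost-sales costs are $h,b\ge0$.

The adjustment cost $c_s:\mathbb R^d\to\mathbb R$ is convex and is known before the adjustment. Its subgradients lie in $[-\kappa,b]^d$, where $\kappa\ge0$. Thus the marginal ordering cost is at most $b$, and disposal costs at most $\kappa$ per unit. The cost of the period is
$$C_s(x,y)=\sum_j\big[h(x_j-D_{s,j})^++b(D_{s,j}-x_j)^+\big]+c_s\big(y-(x-D_s)^+\big).$$

**Theorem 4.1 (Inventory Control).** *In this model, sales provide price feedback. With $m=2$,*
$$R\le\mathcal E+6(b+h+\kappa)K\sqrt{N\ln M}$$
*for every number of products.*

Suppose, for example, that the future depends on the past only through $\omega_s$. Then $g_{s+1}$ is a function of $\omega_s$ and the stock, and any list that contains these functions has $\mathcal E=0$. The feature space is arbitrary, and a feature value need never recur.

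### 4.2 Proof of Theorem 4.1

For $\pi_j\le b$, the function
$$t\mapsto(h-\pi_j)(t-D_{s,j})^++b(D_{s,j}-t)^+\tag{7}$$
is convex. Writing $c_s$ as the supremum of its tangent planes therefore shows that $C_s$ is jointly convex.

The manager knows the leftover stock $z=(x_s-D_s)^+$, so she can minimize $c_s(y-z)+\ell(y)$ over $\mathcal K$. The optimality conditions give $\pi\in\partial c_s(x_{s+1}-z)$ and $\lambda_{s+1}\in\partial\ell(x_{s+1})$ such that $\langle\pi+\lambda_{s+1},y-x_{s+1}\rangle\ge0$ on $\mathcal K$. Hence
$$c_s\big(y-(x-D_s)^+\big)\ge c_s(x_{s+1}-z)-\langle\lambda_{s+1},y-x_{s+1}\rangle-\big\langle\pi,(x-D_s)^+-z\big\rangle.$$
Set $G_{s,j}=-b$ if product $j$ sold out, and $G_{s,j}=h-\pi_j$ otherwise. This is a subgradient of (7) at $x_{s,j}$, so (4) follows.

We may take $\Lambda_s=[-b,h+\kappa]^d$ for $s\le N$. With the $\ell_1$ norm, Theorem 3.1 applies with $B=b+h+\kappa$ and $\bar K=2K$. $\square$

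## 5 Application II: Network Capacity Allocation

Adaptive booking limits for a single resource were studied by van Ryzin and McGill (2000) and by Huh and Rusmevichientong (2014). For independent discrete demands, Agarwal et al. (2024) give a regret bound that is linear in the number of classes and polynomial in the capacity.

Here we remove the season length from the learning term of Theorem 3.1. Optimal bid prices behave as martingales (Akan and Ata, 2009), and a bounded martingale has bounded expected quadratic variation, however many steps it takes. We show that adding one quadratic candidate forces a similar bound on the prices of our algorithm.

### 5.1 Model and Main Result

Let $\mathcal K=\prod_j[0,K_j]$ with all $K_j>0$. We use the $\ell_1$ norm, so $\bar K=\sum_jK_j$. There are $T$ seasons of $n+2$ periods each. We call the seasons *depleting* if they have the following form.

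- In an opening period, the stock is set at a known convex cost that does not depend on the previous state. Here $G_s=0$.
- In each of $n$ selling periods, $C_s(x,y)=\phi_s(x-y)$, where $\phi_s$ is convex and infinite outside $\mathbb R^d_+$. The reported $\lambda_{s+1}$ is a subgradient of $\phi_s$ at $x_s-x_{s+1}$, so (4) holds with $G_s=\lambda_{s+1}$.
- In a closing period, $C_s=0$ and $G_s=0$.

The price sets are $\Lambda_s=\{0\}$ in opening periods and $\Lambda_s=[-L,0]^d$ otherwise. The *quadratic candidate* is
$$f^\circ(y)=\sum_j\frac{L}{2K_j}(K_j-y_j)^2.$$

**Theorem 5.1 (Depleting Seasons).** *Assume price feedback and depleting seasons, and let $f^\circ$ be one of the $M$ candidates. Put $\mu=m\ln M$ and $\eta_s=(L\bar K)^{-1}\min\{1/4,\sqrt{\mu/(2T)}\}$. Then*
$$R\le\mathcal E+L\bar K\big(4\sqrt{2T\mu}+8\mu\big).$$
*In particular, a realizable list and $m=2$ give $R\le8L\bar K(\sqrt{T\ln M}+2\ln M)$ for every $n$.*

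In network capacity allocation, each season opens with full capacity. Selling period $s$ offers a product with a known fare $p_s\in[0,L]$ and a known nonzero usage vector $a_s\in\mathbb Z_+^d$. Its demand $D_s\ge0$ is divisible and is observed only up to the booking limit. Fares may arrive in any order. For $z\ge0$,
$$\phi_s(z)=-p_s\max\{v\in[0,D_s]:va_s\le z\}.$$

**Lemma 5.1 (Prices from Sales).** *In network capacity allocation, booking limits and sales provide price feedback with depleting seasons.*

The proof is in Appendix C.1. With one resource and independent periods, a universal list is available, and no knowledge of the value functions is needed.

**Corollary 5.1 (Nonparametric Bound).** *Assume price feedback and depleting seasons, with $\mathcal K=[0,K]$ and the same opening cost in every season. Suppose that the $\phi_s$ are independent and are the only exogenous information. Suppose also that they are finite with slopes in $[-L,0]$ on $\mathbb R_+$, and that their distributions depend only on their position in the season. Then an explicit list of size $N+2$ gives*
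$$R\le LK\big(4\sqrt{2T\mu}+8\mu+1\big),\qquad\mu=(n+2)\ln(N+2).$$

In capacity allocation, regret never exceeds $L\bar KT$. Since $\min\{T,\mu\}\le\sqrt{T\mu}$, the two bounds become $O(L\bar K\sqrt{T\log M})$ and $O(LK\sqrt{nT\log(nT)})$.

### 5.2 Proofs of Theorem 5.1 and Corollary 5.1

Define the quadratic variation of the prices by
$$Q=\sum_{s=2}^N\sum_jK_j(G_{s,j}-\lambda_{s,j})^2.$$
The next lemma shows that the quadratic candidate gains whenever prices fluctuate too much. It is proved in Appendix C.2.

**Lemma 5.2 (Variation of Prices).** *On every sample path, $\sum_sr_s^\circ\ge Q/(2L)-TL\bar K$.*

**Proof of Theorem 5.1.** By the Cauchy–Schwarz inequality,
$$(r_s^k)^2\le\bar K\sum_jK_j(G_{s,j}-\lambda_{s,j})^2.$$
Thus, for every $u$, the right side of (6) is at most $\mu/\eta+\eta\bar KQ$.

First let $u$ put all its weight on $f^\circ$. Lemma 5.2 and $\eta\le1/(4L\bar K)$ give
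$$\frac Q{2L}-TL\bar K\le\frac\mu\eta+\frac Q{4L},\qquad\text{so}\qquad Q\le4L\Big(TL\bar K+\frac\mu\eta\Big).$$
It follows that, for every $u$, the right side of (6) is at most
$$\frac{2\mu}\eta+4\eta L^2\bar K^2T\le L\bar K\big(4\sqrt{2T\mu}+8\mu\big).$$
Substituting in (5) proves the theorem. $\square$

**Proof of Corollary 5.1.** Group the indices by their position in the season, so that $m=n+2$. Use $f^\circ$ and the linear candidates $\theta_ky$, where $\theta_k=-kL/N$ for $k=0,\dots,N$. The blend of these linear functions with weights $u$ is the convex piecewise linear function that has slope $\theta_k$ on an interval of length $u_kK$.

By independence, $g_s$ is deterministic. Up to an additive constant, it depends only on the position of $s$. Its slopes lie in $[-L,0]$ by backward induction, because infimal convolution with $\phi_s$ and expectation both preserve this property.

Rounding its slopes to the nearest $\theta_k$ gives a blend with $\operatorname{osc}(g_s-f_s[u_s])\le LK/N$. Hence $\mathcal E\le LK$, and Theorem 5.1 applies. $\square$

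## 6 Application III: Lifetime Buy

Bradley and Guerrero (2009) study final purchases of parts that become obsolete one after another. Huh and Rusmevichientong (2014) introduce the learning problem. In their December 2011 manuscript, the gradient for the later purchase requires knowing whether demand reached the target level. Sales do not reveal this when fewer units than the target remain and all of them sell. Our algorithm needs prices only at the state actually visited.

A product sells for $\pi$ and uses one unit of each of $n$ parts. Their unit costs, in order of obsolescence, are $c_1,\dots,c_n\ge0$, with $\sum_ic_i\le\pi$. A season is one product generation. When part $i$ becomes obsolete, the manager buys $x_i\le K$ units of it. Demand $D_i$ then arrives before the next obsolescence or the end of the product's life. Parts still in production are bought as needed. Only complete products can be sold, so $x_{i+1}\le(x_i-D_i)^+$. The order of obsolescence may be random and is observed as it unfolds.

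**Theorem 6.1 (Lifetime Buy).** *Sales provide price feedback with depleting seasons and $L=\pi$. A realizable list of size $M$ that includes $f^\circ$ gives regret $O(\pi K\sqrt{T\log M})$, for every number of parts. Suppose instead that the order is fixed, there are no other signals, and the demands are independent with distributions that repeat across generations. Then the list of Corollary 5.1 gives regret $O(\pi K\sqrt{nT\log(nT)})$.*

**Proof.** Charge $\sum_jc_j$ for each of the $x_1$ units at the opening. Refund $\sigma_i=\sum_{j>i}c_j$ for each unsold unit abandoned after interval $i$. This reproduces the actual spending on every part. The cost of a selling period is then $\phi(x-y)$, where
$$\phi(z)=-\pi\min\{z,D\}-\sigma(z-D)^+,\qquad z\ge0.$$
This function is convex, with slopes in $[-\pi,0]$. The formulation also permits refusing demand, which can only help the benchmark. The decisions below never do so.

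Since $\mathcal K\subset\mathbb R_+$, the conjugates in (1) are nondecreasing. Hence $\ell$ has slope $-\pi$ on $(-\infty,0]$.

If the stock $x$ sells out, take $y=0$ and $\lambda=-\pi$. Then $\lambda\in\partial\ell(0)\cap\partial\phi(x)$, whatever the unobserved demand.

Otherwise, $D$ is observed. Let $y$ minimize $\sigma y+\ell(y)$ on $[0,x-D]$. Because $\sigma\le\pi$, it is also a minimizer on $(-\infty,x-D]$. So there is $\lambda\in\partial\ell(y)$ with $-\pi\le\lambda\le-\sigma$, and with $\lambda=-\sigma$ if $y<x-D$. Thus $\lambda\in\partial\phi(x-y)$.

Theorem 5.1 and Corollary 5.1 now apply. Their additive terms are absorbed as in Section 5, using $R\le2\pi KT$. $\square$

## 7 Conclusion

In a convex dynamic program with bounded, observable shadow prices, controlling the system with a list that contains the optimal value function costs no more, in order of regret, than prediction with expert advice. The bias caused by suboptimal future decisions cancels when it is measured in units of cost.

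Two questions remain open. The first is whether the parametric bound can be attained in time polynomial in the number of basis functions. The second concerns censored demand that itself predicts the future. Our bounds remain valid in that case, but $\mathcal E$ may be large for every observable list, and a benchmark that sees only sales would be more appropriate.

## Appendices

## A Proof of Theorem 2.1

Let $H=\sum_kq_k(f^k)^*$, and let $I_\Lambda$ equal zero on $\Lambda$ and $+\infty$ elsewhere. Then $\ell$ is the conjugate of $H+I_\Lambda$ on $\mathbb R^d$.

We use two standard facts (Rockafellar, 1970, Theorems 23.5 and 23.8). The subdifferentials of a closed proper convex function and of its conjugate are inverse maps. Subdifferentials of proper convex functions add when all but one of the summands are finite everywhere. Hence $\lambda\in\partial\ell(x)$ implies that $\lambda\in\Lambda$ and
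$$x\in\sum_kq_k\,\partial(f^k)^*(\lambda)+\partial I_\Lambda(\lambda).$$
The set $\partial(f^k)^*(\lambda)$ consists of the minimizers of $f^k-\langle\lambda,\cdot\rangle$ on $\mathcal K$. The set $\partial I_\Lambda(\lambda)$ is the normal cone of $\Lambda$ at $\lambda$. This gives points $w^k$ satisfying (2).

By (2), $\sum_kq_kr^k\le0$ in every round. Since $|\eta r^k|\le1/2$, the weights stay positive, and their sum never exceeds $M$. The inequality $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$ now gives
$$\ln M\ge\sum_t\ln(1+\eta_tr_t^k)\ge\sum_t\eta_tr_t^k-\sum_t(\eta_tr_t^k)^2.\qquad\square$$

## B Proof of Proposition 3.1

**(a)** Let $\mathcal K=[0,1]$ and $C_s(x,y)=\xi_sx$, with $\Lambda_s=[-1,1]$ for $s\le N$. Form $p$ disjoint blocks of periods in $\{2,\dots,N\}$, each of length
$$l=\lfloor(N-1)/p\rfloor\ge N/(2p).$$
In block $j$, the $\xi_s$ are independent signs with mean $\gamma\sigma_j$, where $\gamma=1/(4\sqrt l)$ and $\sigma\in\{-1,1\}^p$. Elsewhere, $\xi_s=0$. The $2^p$ choices of $\sigma$ give a realizable list of linear functions.

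Flipping $\sigma_j$ changes the law of the observations by a relative entropy of at most
$$l\gamma\ln\frac{1+\gamma}{1-\gamma}\le4l\gamma^2=\frac14.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. The regret attached to a period $s$ of block $j$ is $\gamma\mathbb Ex_s$ if $\sigma_j=1$, and $\gamma\mathbb E(1-x_s)$ otherwise. The average of these is at least $\gamma/4$. Averaging over $\sigma$, the total regret is at least
$$pl\gamma/4=p\sqrt l/16\ge\sqrt{pN}/23.$$

**(b)** Let $\mathcal K$ be the probability simplex in $\mathbb R^M$ with the $\ell_1$ norm, and let $\Lambda_s=[-1,0]^M$ for $s\le N$. In problem $k$, let $C_s(x,y)=\xi_s-x_k$, where the $\xi_s$ are independent standard normal variables. The functions $-x_k$ form a realizable list.

Let $P_k$ be the law of the history in problem $k$, and let $P_0$ be its law when $C_s=\xi_s$. By the chain rule for relative entropy,
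$$\frac1M\sum_k\mathrm{KL}(P_0\|P_k)=\frac1{2M}\mathbb E_0\sum_{s,k}x_{s,k}^2\le\frac N{2M}.$$
Pinsker's and Jensen's inequalities then give, for every $s$,
$$\frac1M\sum_k\mathbb E_kx_{s,k}\le\frac1M+\sqrt{\frac N{4M}}\le\frac12.$$
The optimal policy has $x_{s,k}=1$ for all $s\ge2$, so the average regret is at least $(N-1)/2$. $\square$

## C Proofs of Lemmas in Section 5

### C.1 Proof of Lemma 5.1

The opening and closing costs are known, so their prices come from the optimality conditions. Consider a selling period, drop its index, and let
$$\psi(v)=\ell(x-va)-pv.$$
The subgradients of $\psi$ at $v$ are the numbers $\delta=-\langle\lambda,a\rangle-p$ with $\lambda\in\partial\ell(x-va)$.

At $\bar v=\max\{v:va\le x\}$, some resource $j$ with $a_j\ge1$ is exhausted. The conjugates in (1) are nondecreasing in each coordinate, so some maximizer in (1) at $y=x-\bar va$ has $\lambda_j=-L$. Hence $\psi$ has a nonnegative subgradient at $\bar v$. It therefore attains its minimum over $[0,\infty)$ at some $v^*\le\bar v$.

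Use $v^*$ as the booking limit, and observe the sales $v=\min\{D,v^*\}$. Choose $\lambda\in\partial\ell(x-va)$ so that:

- $\delta\le0$ if $v<v^*$, in which case $v=D$;
- $\delta=0$ if $v=v^*>0$;
- $\delta\ge0$ if $v=v^*=0$.

This choice is possible because $v^*$ minimizes $\psi$, and it uses only sales. In each case, $\delta v'\ge\delta v$ for all $v'\in[0,D]$.

For any $z\ge0$, let $v'$ attain the maximum that defines $\phi(z)$. Since $\lambda\le0$ and $z\ge v'a$,
$$\phi(z)-\langle\lambda,z\rangle\ge\delta v'\ge\delta v=\phi(va)-\langle\lambda,va\rangle.$$
Thus $\lambda\in\partial\phi(va)$, as required. $\square$

### C.2 Proof of Lemma 5.2

For $\lambda\in[-L,0]^d$, the minimizer of $f^\circ-\langle\lambda,\cdot\rangle$ has coordinates $K_j(1+\lambda_j/L)$. Opening periods contribute nothing to $Q$ or to $\sum_sr_s^\circ$.

Fix a season and a coordinate, and drop their indices. Number the selling periods and the closing period by $i=1,\dots,n+1$. Put $\lambda_{n+2}=0$ and $e_i=G_i-\lambda_i=\lambda_{i+1}-\lambda_i$. The contribution to $\sum_sr_s^\circ$ is
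$$-\sum_ie_i(K-x_i)-\frac KL\sum_ie_i\lambda_i.$$

The sequence $K-x_i$ is nondecreasing and lies in $[0,K]$. Write it as $\sum_{l\le i}z_l$, where $z_l\ge0$ and $\sum_lz_l\le K$. Then
$$\sum_ie_i(K-x_i)=\sum_lz_l(-\lambda_l)\le LK.$$
The identity $e_i^2=\lambda_{i+1}^2-\lambda_i^2-2e_i\lambda_i$ gives
$$-\sum_ie_i\lambda_i=\frac12\sum_ie_i^2+\frac12\lambda_1^2.$$
The contribution is therefore at least $\frac K{2L}\sum_ie_i^2-LK$. Summing over coordinates and seasons proves the lemma. $\square$
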